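# Exactly Fair Clustering under Fixed Quotas: A Second Attribute Separates $k$-Means from $k$-Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree embeddings are the standard tool for constrained $k$-median, but they do not preserve squared distances. We show that for fair clustering no other tool can close this gap. In this problem, the share of each group in each cluster must obey given quotas, with no violation. We assume that the quotas are multiples of $1/q$ for a fixed $q$.

For any fixed number of possibly overlapping groups, we give polynomial-time algorithms with ratio $O(1)$ for $k$-median and $O(k)$ for $k$-means and $k$-center. We then prove that ratio $k^{1-\varepsilon}$ is NP-hard for $k$-means and $k$-center. This holds in the plane, with two attributes that define five groups, each required to be a third or more of every cluster. Finally, for a single attribute, that is, for any number of disjoint groups, we give constant-factor approximations for all three objectives.

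## 1. Introduction

A common way to design a clustering algorithm is to embed the input into a random tree and run a dynamic program on it. This suits $k$-median, whose cost is linear in the distances. It does not directly suit $k$-means, because squared distances can have very large expected distortion.

Cohen-Addad et al. [11] met this obstacle in their work on private clustering. Building on [12], they overcame it by drawing several trees in turn and using the previous solution to treat the points that each tree cuts badly. The loss is polynomial in the dimension and in $\log n$.

How general is this passage from $k$-median to $k$-means? The question matters most for constraints that trees handle and other methods do not. Exact fairness is a prominent example.

**Fair Clustering.** The points belong to groups $G_1,\dots,G_\ell$, and group $j$ must make up between an $\alpha_j$ and a $\beta_j$ fraction of every cluster [10, 7, 6]. One attribute, such as age bracket, gives disjoint groups. Several attributes give overlapping groups.

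**Previous Work.** Constant ratios are known for all three objectives if each quota may be missed by a few points per cluster [7, 6], even with overlapping groups [6]. Cheng et al. [9] study the best ratio for $k$-means with fractional assignments. With exact quotas, constant ratios are known in time exponential in $k$ [5].

In polynomial time, they are known for special quotas. These include two groups in ratio at most $t:1$ for an integer $t$ [10], and equally represented groups [8]. For $k$-center they also include exact proportions [21, 7] and certain uniform caps [20, 1].

For general exact quotas, the known approximations use trees and concern $k$-median. Backurs et al. [2] obtain $O(d\log n)$ in $\mathbb R^d$ for two groups and fixed quotas. Dai, Makarychev and Vakilian [13] obtain $O(\log k)$ in time $n^{O(\ell)}$ for disjoint groups and arbitrary quotas.

A different, pairwise notion of fairness is studied in [3, 4, 23]. For that notion, [4] gives hardness results, and Vakilian [23] discusses the obstacle that squared distances pose for trees.

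**Our Results and Techniques.** The table shows the ratios that we prove when the quotas are multiples of $1/q$ and $q$ is fixed.

| Groups | $k$-median | $k$-means | $k$-center |
|---|---|---|---|
| Disjoint, any number (Theorem 3) | $O(1)$ | $O(1)$ | $O(1)$ |
| Overlapping, fixed number (Theorem 1) | $O(1)$ | $O(k)$ | $O(k)$ |
| NP-hard for one system of five groups (Theorem 2) | | $k^{1-\varepsilon}$ | $k^{1-\varepsilon}$ |

The main result is the separation in the last two rows. We know of no earlier fixed clustering constraint under which $k$-median has a constant ratio and $k$-means is hard within a polynomial factor. In particular, no randomized polynomial-time use of trees, iterated or not, gives a polylogarithmic ratio for this problem unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

It matters that the constraint is fixed. With unboundedly many overlapping groups, splitting a set into two fair parts already encodes hypergraph 2-coloring, whatever the objective.

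The $k$-median algorithm (Section 3) removes the logarithmic loss of trees for fixed quotas. It solves one scalar flow problem per quota. A duality argument shows that the edges of these flows suffice to meet all quotas at once.

Both $k$-means results come from one observation. A surplus point can cross a chain of $M$ clusters at cost $M$ instead of $M^2$, if each cluster keeps the point it receives and passes on one of its own. With two attributes, a chain can be built to pass only one kind of surplus, in only one direction. Such chains encode 3-dimensional matching (Section 4).

With one attribute, we show that relaying always succeeds once a few exceptional clusters are set aside. A primal-dual algorithm selects those clusters (Section 5). Relaying itself is familiar from capacitated and fair $k$-center [19, 3].

## 2. Preliminaries

**Notations.** The input is a multiset $P$ of $n$ points in a finite metric space or in $\mathbb R^d$. Centers may be any points of the space. The quotas are $\alpha_j=a_j/q$ and $\beta_j=b_j/q$, for integers $0\le a_j\le b_j\le q$ and $q\ge2$. For $Y\subseteq P$, write $Y_j=|Y\cap G_j|$. The set $Y$ is *fair* if
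$$a_j|Y|\le qY_j\le b_j|Y|\qquad\text{for all }j.$$
Disjoint unions of fair sets are fair. We assume that $P$ is fair, since otherwise there is no solution.

An assignment $\varphi$ of points to centers is *fair* if every cluster is fair. For a fixed integer $z\ge1$, its cost is $\sum_p \mathrm{dist}(p,\varphi(p))^z$. Fair $(k,z)$-clustering asks for a cheapest fair assignment to at most $k$ centers. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. In $k$-center the cost is the largest distance. We write $\mathrm{OPT}$ for the optimal cost.

**Fixing the centers.** Without fairness, all these objectives have constant-factor approximations [16, 17]. We therefore fix a set $C$ of at most $k$ centers whose unconstrained cost is $O(\mathrm{OPT})$, and let $c(p)$ be the center nearest to $p$. The next lemma is standard [10, 6].

**Lemma 1.** *From a fair assignment $\psi$ to any number of centers, one can compute a fair assignment $\varphi$ to $C$ with $\mathrm{dist}(p,\varphi(p))\le2\,\mathrm{dist}(p,\psi(p))+\mathrm{dist}(p,C)$ for every $p$.*

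*Proof.* Let $\varphi(p)$ be the center of $C$ nearest to $\psi(p)$. This only merges clusters. The bound follows from $\mathrm{dist}(\psi(p),C)\le \mathrm{dist}(\psi(p),p)+\mathrm{dist}(p,C)$. ∎

**Flows.** We orient edges arbitrarily, allow negative flow values, and write $\partial f(v)$ for the net inflow of $f$ at $v$. A feasible min-cost flow problem with integer bounds has an integer optimum.

## 3. A Simple Algorithm for Fair $k$-Median

**Theorem 1.** *Fix $q$, $z$ and the number $\ell$ of groups, which may overlap. Fair $(k,z)$-clustering has a polynomial-time $O(k^{z-1})$-approximation. In particular, the ratio is constant for $k$-median. Fair $k$-center has a polynomial-time $O(k)$-approximation.*

**Algorithm.** The *type* of a point is the set of groups that contain it, so there are $\tau\le2^\ell$ types. A set is fair exactly when its vector of type counts lies in the cone
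$$\mathcal K=\{x\in\mathbb R^\tau:\ w_i\cdot x\ge0\text{ for }i=1,\dots,m\}.$$
The vectors $w_i$ express the quotas and the conditions $x\ge0$. Their entries are integers in $[-q,q]$. Fix a finite set $\mathcal H$ of integer vectors that generates $\mathcal K$.

Give each pair $u,v\in C$ the weight $\mathrm{dist}(u,v)^z$, and let $\rho$ be the resulting shortest-path metric. Let $n_v$ be the type vector of the points with $c(p)=v$.

A *repair* is an $\mathbb R^\tau$-valued flow $f$ on the complete graph on $C$ such that every $n_v+\partial f(v)$ is an integer vector in $\mathcal K$. Its cost is $\sum_e\rho_e\|f_e\|_1$.

> **Algorithm 1.**
> 1. For each $i$, find an integer scalar flow $g_i$ that minimizes $\sum_e\rho_e|g_i(e)|$ subject to $w_i\cdot n_v+\partial g_i(v)\ge0$ for all $v$. Let $u_e=\sum_i|g_i(e)|$, and let $H$ be the graph of edges with $u_e\ge1$.
> 2. By linear programming, find a flow $f$ with $\mu_v:=n_v+\partial f(v)\in\mathcal K$ for all $v$ and $\|f_e\|_\infty\le\kappa u_e$ for all $e$, with $\kappa$ as small as possible.
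> 3. Round the vectors $\mu_v$ within each component of $H$, as in Lemma 3.
> 4. Move the points of each type by a min-cost transportation in the metric $\rho$.

**Analysis.** We first show that the separate flows leave room for a joint one.

**Lemma 2.** *Step 2 is feasible with a constant $\kappa$ that depends only on $q$ and $\ell$.*

*Proof.* For $\phi$ in the dual cone $\mathcal K^*=\mathrm{cone}(w_1,\dots,w_m)$, let $\lambda(\phi)$ be the nonnegative solution of $\sum_i\lambda_iw_i=\phi$ with least Euclidean norm.

By Hoffman's bound [18], the set of nonnegative solutions varies continuously with $\phi$ in Hausdorff distance, so $\lambda$ is continuous. On its support, $\lambda(\phi)$ is the least-norm solution of a linear system. It is therefore the value at $\phi$ of one of finitely many linear maps. A continuous selection of finitely many linear maps on a convex set is Lipschitz. Choose $\kappa$ so that $|\lambda_i(\phi)-\lambda_i(\phi')|\le\kappa\|\phi-\phi'\|_1$ for all $i$.

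Suppose that Step 2 is infeasible for this $\kappa$. Then a hyperplane strictly separates the compact convex set $\{n+\partial f:\|f_e\|_\infty\le\kappa u_e\}$ from the closed cone $\mathcal K^C$. Maximizing over $f$, we get vectors $\phi_v\in\mathcal K^*$ with
$$\sum_v\phi_v\cdot n_v+\kappa\sum_{e=vv'}u_e\|\phi_v-\phi_{v'}\|_1<0.$$
Now multiply each inequality $w_i\cdot n_v+\partial g_i(v)\ge0$ by $\lambda_i(\phi_v)$ and sum. This gives
$$0\le\sum_v\phi_v\cdot n_v+\sum_i\sum_{e=vv'}|g_i(e)|\,|\lambda_i(\phi_v)-\lambda_i(\phi_{v'})|.$$
By the choice of $\kappa$, the two displays contradict each other. ∎

**Lemma 3.** *From the flow of Step 2, one can compute a repair of cost $O(\sum_e\rho_eu_e)$.*

*Proof.* List a component of $H$ as $v_1,\dots,v_N$, in depth-first order of a spanning tree. Then $\sum_t\rho(v_t,v_{t+1})$ is at most twice the length of the tree. The flow $f$ does not leave the component, so $\sum_t\mu_{v_t}=\sum_tn_{v_t}$, an integer vector.

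Write $\mu_{v_t}=\sum_{h\in\mathcal H}\gamma_{t,h}h$ with $\gamma_{t,h}\ge0$. Define
$$y^t=\sum_{h\in\mathcal H}\Big\lfloor\sum_{s\le t}\gamma_{s,h}\Big\rfloor h\quad(0\le t<N),\qquad y^N=\sum_t\mu_{v_t}.$$
Each difference $y^t-y^{t-1}$ is an integer vector and a nonnegative combination of $\mathcal H$.

For $t<N$, send $\sum_{s\le t}\mu_{v_s}-y^t$ from $v_t$ to $v_{t+1}$. This leaves $y^t-y^{t-1}$ at $v_t$, so together with $f$ it is a repair. Each vector sent has $\ell_1$-norm at most $\sum_h\|h\|_1=O(1)$. Since $u_e\ge1$ on tree edges, the bound follows. ∎

*Proof of Theorem 1.* Apply Lemma 1 to an optimal solution to get a fair assignment $\varphi^*$ to $C$. Moving each $p$ from $c(p)$ to $\varphi^*(p)$ is a repair $f^*$ of cost $O(\mathrm{OPT})$. The scalar flow $w_i\cdot f^*$ is feasible in Step 1, so $\sum_e\rho_eu_e=O(\mathrm{OPT})$.

Lemmas 2 and 3 now give a repair of cost $O(\mathrm{OPT})$. Since $\rho$ is a metric, Step 4 yields a fair assignment $\varphi$ with $\sum_p\rho(c(p),\varphi(p))=O(\mathrm{OPT})$. A shortest path has fewer than $k$ edges, so Hölder's inequality gives $\mathrm{dist}(u,v)^z\le k^{z-1}\rho(u,v)$. Hence $\varphi$ costs $O(k^{z-1})\,\mathrm{OPT}$.

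For $k$-center, join two centers if their distance is at most $r$. Take the least $r$ such that, for every component, the points with $c(p)$ in it form a fair set. The value $\max_p\mathrm{dist}(c(p),\varphi^*(p))=O(\mathrm{OPT})$ has this property. Assigning the points of each component to one of its centers gives radius $O(k)\,\mathrm{OPT}$. ∎

## 4. Hardness of $k$-Means with Two Attributes

In this section each point has a *color* in $\{1,2,3\}$ and is either *marked* or *unmarked*. Each of these five groups must be at least one third of every cluster. In particular, a fair set has equally many points of each color.

**Theorem 2.** *Fix $\varepsilon>0$ and $z\ge2$. Under this constraint, it is NP-hard to approximate fair $(k,z)$-clustering within $k^{z-1-\varepsilon}$, and fair $k$-center within $k^{1-\varepsilon}$. This holds for $n\le4k$ points in the Euclidean plane, even if the algorithm may open any number of centers.*

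**Construction.** In 3-dimensional matching there are three equally large classes of elements and a list of triples, each with one element of each class. The question is whether some of the triples partition the elements. The problem is NP-complete even if the element–triple incidence graph is planar with maximum degree 3 [14].

In polynomial time, such a graph can be drawn on a grid of polynomial size with its edges as internally disjoint grid paths [24]. Scale this drawing by $20M$, for an integer $M$ chosen below. We call its integer points *sites*, its unit steps *gaps*, and its edges *wires*. Each wire is directed from its element to its triple. Let $k$ be the number of sites.

Every site holds three points, one of each color. We add points and marks as follows.

- At an element of class $r$, add a fourth point, of color $r$. Mark the two points of color $r$.
- At a triple, mark any two of the three points.
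- On a wire that leaves an element of class $r$, let $r'$ and $r''$ be the other two colors. Divide the interior sites into four consecutive *zones* of at least $4M$ sites each. In these zones, mark the points of color $r$, $r'$, $r''$ and $r'$, respectively.

The three colors are equally frequent, and the marked share at each site lies in $[1/3,2/3]$. So $P$ is fair.

**Lemma 4.** *If a perfect matching exists, there is a fair assignment to the sites in which at most $k$ points move, each by distance 1.*

*Proof.* Consider a wire from an element of class $r$ to its matched triple. Move the element's fourth point one step forward, and do the same with the color-$r$ point of every interior site.

Every element and interior site now has one point of each color. Exactly one of them is marked, except at the first site of the second zone of a used wire, where two are marked. A matched triple receives three unmarked points of distinct colors, so two of its six points are marked. An unmatched triple has two marked points out of three. All these sets are fair. ∎

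**Lemma 5.** *If $P$ has a partition into fair sets of diameter less than $M$, then a perfect matching exists.*

*Proof.* Two sites at distance less than $M$ lie on one scaled grid segment, or on two segments with a common endpoint. They are therefore less than $2M$ apart along the drawing. For each part, pick one of its sites and let all its points walk there along shortest paths in the drawing. The points that end in any given set of sites form a fair set.

For a gap $g$, let $f_i(g)$ be the net number of points of color $i$ that cross it forward. Let $m(g)$ be the net number of marked points that do so.

Take gaps $g$ before $g'$ on one wire, with $s$ sites between them. Then $s+f_i(g)-f_i(g')$ points of color $i$ end on these sites. The three counts are equal, so for some integer $\delta$,
$$f(g)-f(g')=\delta\cdot(1,1,1).\tag{1}$$
Thus each difference $f_i-f_{i'}$ is constant along the wire. Of the $3(s+\delta)$ points that end on these sites, $s+m(g)-m(g')$ are marked. Fairness gives
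$$m(g)-m(g')\ge\delta.\tag{2}$$

Now let $g$ and $g'$ lie in the middle of two consecutive zones, which mark colors $i$ and $i'$. Walks are shorter than $2M$, so a point that crosses one of these gaps starts in that gap's zone. Hence $m(g)=f_i(g)$ and $m(g')=f_{i'}(g')$. By (1) and (2),
$$f_i(g)\ge f_{i'}(g')+\delta=f_{i'}(g).$$
The three zone boundaries therefore give $f_r\ge f_{r'}\ge f_{r''}\ge f_{r'}$ on the whole wire. So modulo $(1,1,1)$, the flow on a wire $w$ of class $r$ is $x_we_r$, where $x_w\ge0$ is an integer and $e_r$ is the $r$-th unit vector.

Equal color counts at an element force the values $x_w$ on its wires to sum to 1. Equal color counts at a triple force the values on its three wires to agree. The triples with value 1 form a perfect matching. ∎

*Proof of Theorem 2.* We have $M\le k\le sM$, where $s$ is polynomial in the size of the matching instance and independent of $M$.

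If a matching exists, Lemma 4 gives cost at most $k$ and radius at most 1. If not, Lemma 5 shows that every fair assignment has a cluster of diameter at least $M$. Its radius is then at least $M/2\ge k/(2s)$, and its cost is at least $k^z/(2s)^z$. It remains to choose $M$, polynomial in $s$, with $M^\varepsilon>(2s)^z$. ∎

**Remark.** Suppose that the algorithm only has to reach shares $1/3-\eta$. A set of fewer than $1/(3\eta)$ points with these shares is exactly fair. In our construction, a set of diameter less than $M$ has $O(M)$ points. So for every small fixed $\eta>0$, it remains NP-hard to come within a factor $\Omega(1/\eta)$ of the exactly fair $k$-center optimum.

## 5. Extension to $k$-Means with One Attribute

**Theorem 3.** *Suppose that the groups are disjoint; their number is arbitrary. Fair $(k,z)$-clustering has a $q^{O(z)}$-approximation, and fair $k$-center has a $q^{O(1)}$-approximation. The running time is $n^{O(q^3)}$ times a polynomial in the input size. If the groups partition $P$ and every $\alpha_j$ is positive, the time is polynomial even when $q$ is part of the input.*

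Put all ungrouped points into one more group with quotas $[0,1]$, and discard empty groups. Since $P$ is fair, every $b_j$ is at least 1 and $\sum_ja_j\le q$.

A *block* is a fair set of exactly $q$ points, that is, a $q$-set $F$ with $a_j\le F_j\le b_j$ for all $j$. A set is *small* if it has at most $3q^2$ points.

**Lemma 6.** *Every fair set $Y$ that is not small is the disjoint union of a block and a fair set. The block can be found in polynomial time.*

*Proof.* Let $s=|Y|$ and $u_j=qY_j/s\in[a_j,b_j]$. There is a random integer vector $y$ with $y_j\in\{\lfloor u_j\rfloor,\lceil u_j\rceil\}$, sum $q$ and mean $u$. Since $y_j\le Y_j$, it describes a block inside $Y$. The rest of $Y$ is fair exactly when, for all $j$,
$$y_j-a_j\le\tfrac sq(u_j-a_j)\qquad\text{and}\qquad b_j-y_j\le\tfrac sq(b_j-u_j).$$
By Markov's inequality, each condition fails with probability at most $q/s$.

The first condition can fail only if $a_j>0$, which holds for at most $q$ groups. The second can fail only if $Y_j>(s-q)/q$, which holds for at most $2q$ groups. Since $3q^2/s<1$, some $y$ works. All requirements on a suitable $y$ are bounds on single coordinates and on their sum, so one can be found greedily. ∎

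Use Lemma 6 to split the optimal clusters into a family $\mathcal O$ of small fair sets. Then
$$B:=\sum_{Z\in\mathcal O}\mathrm{diam}(Z)^z\le2^z\,\mathrm{OPT}.$$
In this section, the *weight* of an edge $uv$ is $\mathrm{dist}(u,v)^z$.

> **Algorithm 2.**
> 1. Solve a flow problem whose support splits $P$ into fair sets, called atoms (Section 5.1).
> 2. Connect atoms, and set aside a few small fair sets in each component. What remains of the component must be fair and have size divisible by $q$ (Section 5.2).
> 3. Arrange each component as a line of blocks, and relay the leftover points (Section 5.3).
> 4. Apply Lemma 1.

### 5.1 Atoms

Find nonnegative integers $x_{pv}$, for $p,v\in P$, that minimize $\sum x_{pv}\mathrm{dist}(p,v)^z$ subject to
$$\sum_vx_{pv}=q,\qquad\sum_px_{pv}=q,\qquad a_j\le\sum_{p\in G_j}x_{pv}\le b_j.\tag{3}$$
Because the groups are disjoint, this is a flow problem on the network $p\to(v,j)\to v$.

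Setting $x_{pv}=q/|Z|$ whenever $p$ and $v$ lie in the same $Z\in\mathcal O$ gives a fractional solution. So the optimum is at most $3q^3B$. As $x$ is integral, the edges $pv$ with $x_{pv}>0$ have total weight at most $3q^3B$.

The components of these edges are the *atoms*. Summing the last constraint of (3) over all $v$ in an atom shows that every atom is fair.

### 5.2 Choosing the exceptional clusters

We build an auxiliary graph. Its vertices are the atoms, together with one *ticket* for each nonempty small fair set $Z$. Two atoms are joined by the lightest edge between them. The ticket of $Z$ has a single edge, of weight $\mathrm{diam}(Z)^z$, to an atom that meets $Z$.

For a vertex set $S$, let $P(S)$ be the union of its atoms. Call $S$ *good* if there are disjoint sets $Z^1,\dots,Z^r\subseteq P(S)$, with their tickets in $S$, such that
$$P(S)\setminus(Z^1\cup\dots\cup Z^r)\text{ is fair and has size divisible by }q.$$
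We allow $r=0$, and call these sets a *witness*. Disjoint unions of good sets are good.

Among any $q$ integers, some nonempty subfamily has a sum divisible by $q$. Such a subfamily of a witness can be dropped, so we always take $r<q$. Goodness can thus be tested in time $n^{O(q^3)}$, and a witness has at most $3q^3$ points.

**Lemma 7.** *Let a good set $S$ be the disjoint union of $S^0,S^1,\dots,S^m$, where $S^1,\dots,S^m$ are good and $m\ge11q^5$. Then $S\setminus S^i$ is good for some $i\ge1$.*

*Proof.* Let $Z$ be the union of a witness for $S$. *Keep* each $S^i$ that contains a ticket or a point of the witness. Let $Q$ consist of the points of $S^0$ and of the kept sets. It is a union of atoms, so it is fair.

The *slacks* $b_j|Y|-qY_j$ and $qY_j-a_j|Y|$ are integers. They are additive in $Y$ and change by at most $q$ per point. So each slack of $Q\setminus Z$ is at least $-3q^4$. At most $2q$ of them are negative: a violated upper quota needs a share above $1/q$, and a violated lower quota needs $a_j>0$.

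The set $P(S)\setminus Z$ and all the sets $P(S^i)$ have nonnegative slacks. For each negative slack, keep $3q^4$ more sets on which that slack is positive, or all such sets if there are fewer. With $Q$ enlarged accordingly, $Q\setminus Z$ is fair.

We have kept at most $q+3q^3+6q^5\le10q^5$ sets, so at least $q$ remain. Some nonempty subfamily of these has a total number of points divisible by $q$. Removing that subfamily from $S$ leaves a good set, with the same witness. Putting back all but one of its members preserves goodness. ∎

**Lemma 8.** *With $n^{O(q^3)}$ operations, one can find a forest of weight $O(q^7)B$ whose components are all good.*

*Proof.* Call an edge set *feasible* if all its components are good. Supersets of feasible sets are feasible.

There is a feasible set of weight at most $3q^2B$. For each $Z\in\mathcal O$, take its ticket edge and at most $|Z|-1$ edges that connect the atoms meeting $Z$. The members of $\mathcal O$ in a component then form a witness for it.

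We run the primal-dual method with reverse deletion [15]. Start from the empty forest, and call a component *active* if it is not good. Raise the variables $y_S$ of all active components at the same rate. Add an edge $e$ between two components when $\sum_{S:e\in\delta(S)}y_S$ reaches its weight. When no component is active, scan the edges in reverse order and delete each one whose removal preserves feasibility. Let $F$ be the result.

Every feasible set has an edge leaving each set that is not good. Hence $\sum_Sy_S\le3q^2B$. Moreover, the weight of $F$ equals $\sum_Sy_S|F\cap\delta(S)|$. It suffices to show that, at all times, the active components have average $F$-degree at most $11q^5+2$.

Let $F'$ be the forest at some moment. By reverse deletion and monotonicity, no edge of $F\setminus F'$ can be removed from $F\cup F'$ without losing feasibility. Contract the components of $F'$, and consider a tree of the contracted forest with at least one edge.

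This tree has an active vertex, since otherwise any of its edges could be removed. By Lemma 7, it has fewer than $11q^5$ inactive leaves. All its other inactive vertices have degree at least 2. If it has $a\ge1$ active vertices, their degrees therefore sum to at most $2a+11q^5\le(11q^5+2)a$. ∎

### 5.3 Relaying

The next lemma shows that, with one attribute, chains of blocks cannot obstruct a repair as the wires of Section 4 do.

**Lemma 9.** *Suppose that a fair set is placed on positions $1,2,\dots,m$ of a line. It consists of blocks, at most one per position, and a set $E$ of $tq$ loose points. Suppose that at most $g$ positions have no block. In polynomial time, one can move each point by at most $4tq(g+1)$ positions so that the points at every position form a fair set.*

*Proof.* Assume $t\ge1$. To *carry* a loose point to a position, walk toward that position. At every block strictly in between, exchange the point in hand for a point of the block, which becomes loose. Take a point of the same group whenever the block has one. The other case is specified below.

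One carry moves any point by at most $g+1$ positions. We will use at most $4tq$ carries, and all blocks will remain blocks.

Call group $j$ *short* if $E_j<ta_j$, and *in excess* if $E_j>tb_j$. The whole set is fair. So if $j$ is short, some block has $F_j>a_j$, and if $j$ is in excess, some block has $F_j<b_j$.

*Phase 1: removing shortages.* Let $j$ be short. Take a block $F^*$ with $F^*_j>a_j$, and let $W=\{i\ne j:F^*_i=b_i\}$. Comparing with $F^*$ gives
$$\sum_{i\in W}b_i+\sum_{i\notin W}a_i<q.\tag{4}$$
By (4), every block $F$ has a group $i\notin W$ with $F_i>a_i$. Call its points in such groups *spare*. Also by (4), one of two cases holds.

- Some $i\notin W$ has $E_i>ta_i$. Take a loose point of group $i$ in hand.
- Some $i\in W$ is in excess. Carry a loose point of group $i$ to the nearest block with $F_i<b_i$, and exchange it there for a spare point. The blocks in between have $b_i\ge1$ points of group $i$, so their counts do not change. The destination is not $F^*$.

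In both cases, the point in hand now belongs to a group outside $W$. Carry it to $F^*$, taking a spare point at each block that lacks the group in hand. This is allowed because all upper bounds are at least 1.

On arrival, the group in hand is still outside $W$. If it is not $j$, then $F^*$ has room for it, and we exchange it for a point of group $j$.

Overall, $E$ has gained a point of group $j$ and lost one from a group that was above its lower bound. The total shortage, initially at most $tq$, drops by one. So this phase uses at most $2tq$ carries.

*An exchange rule.* From now on no group is short. Suppose that the point in hand has group $j$, and that a block $F$ satisfies $F_j<b_j$ and $E_j>tF_j$. Since $|E|=t|F|$, some group $i$ has $E_i<tF_i$. Then
$$F_i>E_i/t\ge a_i,\qquad E_i+1\le tF_i\le tb_i,\qquad E_j-1\ge tF_j\ge ta_j.$$
Exchanging the point in hand for a point of group $i$ therefore keeps $F$ a block. It creates no shortage and no new excess.

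*Phase 2: removing excess.* If $j$ is in excess, carry a loose point of group $j$ to the nearest block with $F_j<b_j$, and apply the rule there. The total excess drops by one, so $tq$ carries suffice. Afterwards $E$ is fair.

*Phase 3: gathering.* Carry each loose point to position 1. If a block on the way lacks the group $j$ in hand, then $F_j=0<b_j$ and $E_j>0=tF_j$. The rule applies and keeps $E$ fair.

At the end, every position holds at most one block, and position 1 also holds the fair set $E$. ∎

*Proof of Theorem 3.* Consider a component $S$ of the forest from Lemma 8, with $K=P(S)$ nonempty. Assign each set of its witness to one of that set's own points. The ticket edges of these sets are in the forest, so this costs $q^{O(1)}B$ over all components.

*Ordering the points.* Tickets have degree one, so $K$ has a spanning tree made of support edges of $x$ and edges of the forest. These trees have total weight $q^{O(1)}B$.

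Traverse the tree depth-first. List each vertex of even depth on its first visit, and each vertex of odd depth on its last visit. In the resulting order $v_1,\dots,v_N$, consecutive vertices are at most three steps of the traversal apart, as in Sekanina's theorem [22]. Each edge is traversed twice. Summing over all components,
$$\sum_i\mathrm{dist}(v_i,v_{i+1})^z\le3^zq^{O(1)}B.\tag{5}$$

*Forming blocks.* Cut the order into *runs* of $q$ vertices, with a shorter last run if needed. The runs are our positions.

By (3), $x/q$ assigns $K$ fractionally to the runs. Each run receives as many points as it has vertices, and each full run receives between $a_j$ and $b_j$ points of group $j$. By flow integrality, an integer assignment with these properties exists within the same support.

Thus each full run holds a block, and each point $p$ has a vertex $v(p)$ in its run with $x_{p\,v(p)}\ge1$. Over all components,
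$$\sum_p\mathrm{dist}(p,v(p))^z\le3q^3B.\tag{6}$$

*Relaying.* Remove the points of the witness. Declare loose the other points of the blocks that they met, and the remaining points of the short run.

Since $S$ is good, what remains of $K$ is fair and the number of loose points is divisible by $q$. At most $g=3q^3+1$ positions have no block, and at most $qg$ points are loose. So Lemma 9 applies, and moves each point by at most $R=O(q^7)$ positions. Assign the points at each position to the first vertex of that run. This gives a fair assignment $\psi$.

*The cost.* A point $p$ reaches $\psi(p)$ through the edge $p\,v(p)$ and $O(qR)$ consecutive pairs $v_iv_{i+1}$. Each such pair is used by $O(qR)$ points. By Hölder's inequality, (5) and (6), the cost of $\psi$ is at most $q^{O(z)}B\le q^{O(z)}\,\mathrm{OPT}$. The constant in the exponent is absolute. Lemma 1 then gives the result for $(k,z)$-clustering.

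For $k$-center, compute $\psi$ with $z=\lceil\log_2 2n\rceil$, and take $\mathcal O$ from an optimal $k$-center solution, of radius $r$. Then $B\le n(2r)^z$, so every distance in $\psi$ is at most $q^{O(1)}r$. Apply Lemma 1 again.

Finally, suppose that every $a_j$ is positive. We then skip Section 5.2 and take each atom as a component $K$. Repeated use of Lemma 6 gives a small fair set $Z$ such that $K\setminus Z$ is a union of blocks. Use $Z$ in place of the witness, but do not assign it directly. After applying Lemma 9, carry its points to position 1.

Every block contains every group, so these carries preserve all group counts. They add $O(q^5)$ to $R$, and the cost bound is unchanged. Every step now takes polynomial time. ∎

## 6. Conclusion

For fixed quotas and a fixed number of groups, exactly fair $k$-median always has a constant-factor approximation. The same holds for $k$-means with one attribute. With two attributes, the best ratio for $k$-means can be $k^{1-o(1)}$ unless $\mathrm P=\mathrm{NP}$. Thus the passage from $k$-median to $k$-means in [11] does not extend to all constraints that a tree can handle.

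Our constants grow with $q$, and we make no claim of privacy or near-linear time. We leave open whether one attribute allows a polylogarithmic ratio for $k$-means under arbitrary quotas. It would also be interesting to classify which fixed systems of overlapping groups are hard.
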